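# Parallel sampling of graphical models by masked diffusion: Sublinear separator criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked diffusion sampler reveals a batch of variables in each round, drawing them independently from their conditional marginals. We determine the graph families on which all models with correlation decay can be sampled in few rounds. For $p$ variables and error $\varepsilon$, a hereditary family admits $\operatorname{polylog}(p/\varepsilon)$ rounds if and only if its graphs have balanced separators of size $O(p^{1-\delta})$ for some $\delta>0$. For Ising models of degree $\Delta$ and edge strength $\theta<1/(\Delta-1)$, the worst-case number of rounds of the best deterministic adaptive sampler is $p^{\log(\Delta-1)/(2\log(1/\theta))}$, up to polylogarithmic factors. At sufficiently high temperature, a polynomial lower bound also holds for randomized samplers.

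*Keywords:* masked diffusion, parallel sampling, Ising models, graph separators.

## 1. Introduction

Masked diffusion models generate text, images and other discrete data by filling in a masked vector. One evaluation of a network returns the conditional marginal of every masked variable, so many variables can be filled in at once. The cost of generation is the number of such rounds.

The difficulty is that variables revealed together are drawn independently, and their conditional dependence is lost. General guarantees bound this loss by information measures such as the total correlation [9, 20, 21]. For a typical sparse graphical model these measures are linear in the dimension. Much faster schedules are known for Markov chains [30], where revealed blocks separate the remaining variables exactly. This leaves open which graphs with cycles permit fast sampling. In particular, it is natural to ask whether bounded degree and exponentially decaying correlations suffice.

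In this paper we characterize the graph families that permit polylogarithmically many rounds under correlation decay. We also show that bounded degree does not suffice, even at arbitrarily high fixed temperature, and we find the exact polynomial rate for deterministic samplers.

### 1.1. Summary of results

We first give an algorithm that constructs a schedule from the graph. Its number of rounds is polynomial in $\log(p/\varepsilon)$ and in the size of the largest clique minor of polylogarithmic depth (Theorem 1). It is therefore polylogarithmic on every hereditary family with strongly sublinear separators.

Second, we prove that no other hereditary family has this property, even for samplers that are adaptive and randomized (Theorems 5 and 6).

Third, for Ising models of degree $\Delta$ and strength $\theta<1/(\Delta-1)$, we give a schedule with $O((p/\varepsilon)^\beta)$ rounds, where

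$$\beta:=\frac{\log(\Delta-1)}{2\log(1/\theta)}\in(0,\tfrac12).\tag{1}$$

On random regular graphs, every deterministic adaptive sampler with $p^\beta/\operatorname{polylog}p$ rounds has total variation error tending to one (Theorems 2 and 3). For small $\theta$, we extend the lower bound to randomized samplers, with a smaller exponent (Theorem 4). This yields an exponential separation between samplers that may mask a variable again and samplers that may not.

### 1.2. Related work

Unmasking schedules are analyzed through information measures in [9, 20, 21, 28]. Wen et al. [30] study the number of rounds of adaptive samplers under the name *serial depth*. Their results include exact schedules for Markov chains of bounded order, and theirs is the closest work to ours. Hidden forests are treated in [19] and random walks on graphs in [6]. Heuristics based on spacing or on independence tests appear in [4, 24].

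The lower bounds of [3, 10] concern what can be found out about an unknown target through an oracle. In ours the target is known completely. The work [5] relates finite-window masked diffusions on sparse graphs to point-to-set correlations. Distributed samplers based on spatial mixing [17] may sample whole clusters jointly, which an unmasking round cannot do.

Anandkumar et al. [2] introduced local separators for structure estimation. They showed that, under correlation decay, conditioning on a local separator leaves little dependence. We use this fact, with a path expansion derived from Weitz's construction [29]. The schedules it leads to are the bounded-length vertex rankings of Karpas, Neiman and Smorodinsky [18], who bounded their size for planar, minor-free and degenerate graphs. We relate these rankings to shallow minors, using the separator method of [1, 27].

## 2. System model

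### 2.1. Notation

Let $G$ be a graph on $V=[p]$, with $p\ge2$, graph distance $d(\cdot,\cdot)$, and degrees at most $\Delta$, where $\Delta\ge3$. Paths are simple, and the length of a path is its number of edges. We write $\nu(P,Q)$ for total variation distance, $D(P\|Q)$ for relative entropy and $I$ for mutual information. Logarithms are natural unless a base is shown. *Almost every* random graph has a property if its probability tends to one as $p\to\infty$.

### 2.2. Graphical models and unmasking policies

Let $P$ be a positive distribution on $\mathcal X^V$, with $\mathcal X$ finite, that is Markov on $G$. An *Ising model* has $\mathcal X=\{-1,+1\}$ and

$$P(x)\propto\exp\Big(\sum_{(i,j)\in G}J_{ij}x_ix_j+\sum_ih_ix_i\Big).$$

It has *strength at most* $\theta$ if $\tanh|J_{ij}|\le\theta$ on every edge. We put $J=\operatorname{atanh}\theta$, and write $P_{G,\theta}$ for the model with all $h_i=0$ and all $J_{ij}=J>0$.

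**Definition 1 (Unmasking policy).** Start with $S_0=\varnothing$. In round $t$, a *policy* chooses a possibly empty batch $B_t\subseteq V\setminus S_{t-1}$. Each $x_i$, $i\in B_t$, is then drawn independently from $P(X_i\mid x_{S_{t-1}})$, and $S_t=S_{t-1}\cup B_t$. The policy has $T$ rounds if $S_T=V$ in every run.

A *deterministic* policy may choose $B_t$ using $P$ and all values revealed so far. A *randomized* policy may also use a random seed. We write $Q$ for the output law, averaged over the seed. Rules based on the entropies or margins of the current marginals are covered. Rules that inspect the current draws before deciding which to keep are not.

A *schedule* is a policy with fixed batches. For a schedule, the chain rule gives the standard identity

$$D(P\|Q)=\sum_t\sum_{i\in B_t}I\big(X_i;X_{\{j\in B_t:\,j<i\}}\mid X_{S_{t-1}}\big).\tag{2}$$

### 2.3. Tractable graph families

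**Definition 2 ($\gamma$-ranking).** A schedule is a *$\gamma$-ranking* if, for every $t$, each path of length at most $\gamma$ between distinct nodes of $B_t$ meets $S_{t-1}$. Let $\chi_\gamma(G)$ be the least number of rounds of a $\gamma$-ranking.

Thus the revealed set is a local separator for every pair in the next batch.

**Definition 3 (Shallow clique minor).** Let $\omega_r(G)$ be the largest number of disjoint node sets, every two joined by an edge, each of which induces a connected graph of radius at most $r$.

**Definition 4 (Strongly sublinear separators).** A graph family has *strongly sublinear separators* if there are $C,\delta>0$ such that every $p$-node member has a set of at most $Cp^{1-\delta}$ nodes whose removal leaves components of size at most $2p/3$.

A family is *hereditary* if it is closed under induced subgraphs. We use two published results.

**Fact 1** (Dvořák and Norin [16]). In a hereditary family with strongly sublinear separators, the average degree of depth-$r$ minors is bounded by a polynomial in $r$. In particular, so is $\omega_r$.

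**Fact 2** (Plotkin, Rao and Smith [27]). There is an absolute constant $C$ such that, for all integers $\ell,h\ge1$, either $\omega_{\lceil C\ell\log p\rceil}(G)\ge h$, or removing $O(p/\ell+\ell h^2\log p)$ nodes leaves components of size at most $2p/3$.

## 3. Method and guarantees

### 3.1. Assumptions

**(A1) Correlation decay.** There are $K\ge1$ and $\alpha\in(0,1)$ with the following property. Suppose that $\{i\}$, $A$ and $S$ are disjoint, and that $A$ is at distance more than $\gamma$ from $i$ in $G-S$. Then for all configurations,

$$\nu\big(P(X_i\mid x_S,x_A),P(X_i\mid x_S,x_A')\big)\le K\alpha^\gamma .$$

**(A2) Access.** The graph is known, and the conditional marginals are exact.

Ising models of strength at most $\theta<1/(\Delta-1)$ satisfy (A1) with $\alpha=(\Delta-1)\theta$ and $K=2/(1-\alpha)$, for arbitrary signs and fields; see Section 6. If the marginals are inexact, their expected relative entropy errors are added to (2).

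### 3.2. Separator-first unmasking

Sets $\mathcal L(v)\subseteq V$, $v\in V$, are called *$\gamma$-hub lists* if every path of length at most $\gamma$ between distinct $u$ and $v$ contains a node of $\mathcal L(u)\cap\mathcal L(v)$. Our algorithm reveals first the nodes that appear on many lists.

> **Algorithm 1.** $\mathsf{SFU}(G,\gamma)$
>
> 1. Compute the lists of Lemma 2. Let $w$ be their maximum size, and set $U=V$.
> 2. Call $z\in V$ *light* if it lies on the lists of at most $2w$ nodes of $U$.
> 3. Choose a maximal set $B$ of light nodes of $U$ such that no two of their lists share a light node. Remove $B$ from $U$.
> 4. Repeat steps 2 and 3 until $U$ is empty. Output the sets $B$ in reverse order.

**Theorem 1 (Guarantees for $\mathsf{SFU}$).** *For every $G$ and $\gamma\ge1$, $\mathsf{SFU}$ runs in polynomial time. With probability at least $1-1/p$, it returns a $\gamma$-ranking with*

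$$O\big(\omega_r(G)^4\,\gamma^4\log^9p\big)\ \text{rounds},\qquad r=O(\gamma\log^2p).$$

*Under (A1), every $\gamma$-ranking satisfies $D(P\|Q)\le K|\mathcal X|\,p\,\alpha^\gamma$. Thus $\gamma=\lceil\log(K|\mathcal X|p/\varepsilon)/\log(1/\alpha)\rceil$ gives error at most $\varepsilon$.*

The proof is in Section 7.

**Remarks.** (1) No bound on the degrees or on the growth of neighborhoods is needed.

(2) One schedule serves all models on $G$ with the same $K$, $\alpha$ and alphabet size.

### 3.3. Examples of tractable graph families

By Fact 1, Theorem 1 gives $\operatorname{polylog}(p/\varepsilon)$ rounds in the following cases.

**Example 1 (Minor-free graphs).** Planar graphs, and graphs excluding any fixed minor, have bounded $\omega_r$. Their neighborhoods may grow exponentially, so it is not enough to space out the nodes of a batch. For these families the rankings of [18] can replace those of $\mathsf{SFU}$.

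**Example 2 (Geometric graphs).** Lattices and $k$-nearest-neighbor graphs, with $k$ and the dimension fixed, have strongly sublinear separators, as do their subgraphs [25]. In dimension three they can already contain arbitrarily large clique minors.

### 3.4. Explicit bounds for degree-bounded graphs

**Theorem 2 (Degree-bounded Ising models).** *Fix $\Delta\ge3$ and $0<\theta<1/(\Delta-1)$, and let $\varepsilon\in(0,1)$. Every graph of degree at most $\Delta$ has a schedule with $O((p/\varepsilon)^\beta)$ rounds such that $D(P\|Q)\le\varepsilon$ for all Ising models on it of strength at most $\theta$.*

The proof is in Section 7.

### 3.5. Comparison with previous results

For $P_{G,\theta}$ on a connected graph, with $\Delta$ and $\theta$ fixed, the total correlation and the dual total correlation are both of order $p$. Guarantees proportional to them give no polynomial saving at constant error. Recursive exact separation, which works for chains, needs as many rounds as the treedepth of $G$. This is of order $\sqrt p$ on a square grid and of order $p$ on an expander. Under correlation decay, Theorems 1 and 2 give $\operatorname{polylog}p$ and $O(p^\beta)$ rounds, respectively.

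## 4. Necessary conditions for parallel sampling

### 4.1. Random regular graphs

**Theorem 3 (Strong converse).** *Fix $\Delta\ge3$ and $0<\theta<1/(\Delta-1)$. There is a constant $C$ such that, for almost every random $\Delta$-regular graph $G$, every deterministic policy with at most $p^\beta/\log^Cp$ rounds satisfies $\nu(P_{G,\theta},Q)\ge1-o(1)$.*

Hence the exponent in Theorem 2 is optimal, and adaptivity does not improve it. Theorem 3 applies to each seed of a randomized policy, so it also bounds the error averaged over seeds. However, the mixture of the output laws could be closer to $P$ than any one of them. This case needs a different argument.

**Theorem 4 (Randomized policies).** *Fix $\Delta\ge3$ and $0<\theta\le(5\Delta)^{-5}$. The conclusion of Theorem 3 holds for all randomized policies, with $\beta$ replaced by*

$$\beta':=\frac{\log(\Delta-1)}{2\log(4\Delta/\theta)}.$$

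Note that $\beta'/\beta\to1$ as $\theta\to0$. The proofs are in Sections 8 and 9.

**Remark (The value of remasking).** Suppose a sampler may mask revealed variables again. Partition $G$ into $\Delta+1$ independent sets, and mask and redraw these in turn. This is a Gibbs sampler that uses the same conditional marginals.

Couple it with a stationary copy. A disagreeing neighbor changes an update probability by at most $\theta$, so each sweep multiplies the largest disagreement probability by at most $\Delta\theta$, as in Dobrushin's argument [14]. The models of Theorem 4 are therefore sampled in $O(\log(p/\varepsilon))$ rounds with remasking, and need $p^{\Omega(1)}$ rounds without it.

### 4.2. Other graph families

**Theorem 5 (Lower bound for every graph).** *Let $G$ have degree at most $\Delta$, and let $0<\theta\le(5\Delta)^{-5}$. Every randomized policy with fewer than $\chi_\gamma(G)$ rounds satisfies*

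$$\nu(P_{G,\theta},Q)\ge\frac1{4p}\Big(\frac{\theta}{4\Delta}\Big)^\gamma .$$

*Moreover, $\chi_{4r+1}(G)\ge\omega_r(G)$.*

Fix $\Delta$ and such a $\theta$, and let $\varepsilon\le p^{-2}$ with $p$ large. Theorems 1 and 5 place the optimal number of rounds for $P_{G,\theta}$ between $\chi_{c\log(1/\varepsilon)}(G)$ and $\chi_{C\log(1/\varepsilon)}(G)$, for constants $c,C>0$. For graph families we obtain the following.

**Theorem 6 (Characterization).** *For a hereditary family $\mathcal G$, the following are equivalent. The bounds are required uniformly over $G\in\mathcal G$ and $\varepsilon\in(0,\frac12)$.*

1. *$\mathcal G$ has strongly sublinear separators.*
2. *For all fixed $K$, $\alpha$ and $\mathcal X$, every model on $G$ satisfying (A1) has a schedule with $\operatorname{polylog}(p/\varepsilon)$ rounds and $D(P\|Q)\le\varepsilon$.*
3. *Every Ising model on $G$ satisfying (A1) with $K=1$ and $\alpha=\frac12$ has a randomized policy with $\operatorname{polylog}(p/\varepsilon)$ rounds and $\nu(P,Q)\le\varepsilon$.*

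Both theorems are proved in Section 9.

## 5. Conclusion

Under correlation decay, strongly sublinear separators are necessary and sufficient for polylogarithmic unmasking on a hereditary family. For degree-bounded Ising models, the worst-case exponent of deterministic policies is given by (1). We have not determined the exact exponent for randomized policies, or the behavior for $\theta\ge1/(\Delta-1)$.

---

# Supplement: Detailed proofs

## 6. Path expansion for Ising models

For distinct $a,b\notin A$, define the influence

$$\Psi(a,b\mid x_A)=P(X_b=+\mid X_a=+,x_A)-P(X_b=+\mid X_a=-,x_A).$$

The next lemma is a form of the self-avoiding walk expansion [11, 29].

**Lemma 1.** *In any Ising model,*

$$\Psi(a,b\mid x_A)=\sum_{a=v_0,\dots,v_\ell=b}\ \prod_{k=1}^\ell\theta_k\frac{1-m_k^2}{1-\theta_k^2m_k^2},$$

*where the sum is over paths in $G-A$ and $\theta_k=\tanh J_{v_{k-1}v_k}$. Here $m_k$ is the mean of $X_{v_k}$ in an Ising model on $G-A_k$, with $A_k=A\cup\{v_0,\dots,v_{k-1}\}$. That model has the original couplings and fields, and an extra field $\pm J_e$ at the outer end of each edge $e\ne v_{k-1}v_k$ leaving $A_k$.*

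*Proof.* Fixing $x_a$ puts a field $J_{au}x_a$ on each neighbor $u\notin A$. Change these fields from $-J_{au}$ to $J_{au}$, one at a time.

The change at $u$ leaves the conditional law given $X_u$ unchanged. Let $m=\tanh y$ be the mean of $X_u$ without this field. Then $P(X_u=+)$ changes by

$$\tfrac12\big[\tanh(y+J_{au})-\tanh(y-J_{au})\big]=\tanh J_{au}\,\frac{1-m^2}{1-m^2\tanh^2J_{au}} .$$

So $P(X_b=+)$ changes by this amount times the influence of $u$ on $b$ in the current model on $G-A-a$. That influence is taken to be $1$ if $u=b$. Induction on the number of nodes completes the proof. ∎

We record three consequences.

*Upper bound.* Every factor has absolute value at most $\theta$. Changing the coordinates of $x_A$ one at a time gives

$$\nu\big(P(X_i\mid x_S,x_A),P(X_i\mid x_S,x'_A)\big)\le\sum_{\text{paths }\pi\text{ from }i\text{ to }A\text{ in }G-S}\theta^{|\pi|}.\tag{3}$$

At most $\Delta(\Delta-1)^{\ell-1}$ paths of length $\ell$ start at $i$. Hence, if $\alpha=(\Delta-1)\theta<1$, the paths of length at least $L$ contribute at most $K\alpha^L$, with $K=2/(1-\alpha)$. This proves (A1).

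*Lower bound.* For $P_{G,\theta}$, all terms in Lemma 1 are nonnegative. The covariance of $X_a$ and $X_b$ is the variance of $X_a$ times the influence. Put $\kappa=1-\tanh^2(\Delta J)$. Every conditional variance, and every $1-m_k^2$, is at least $\kappa$. So any one path of length $\ell$ from $a$ to $b$ in $G-A$ gives

$$\operatorname{Cov}(X_a,X_b\mid x_A)\ge\kappa\,\theta^\ell\prod_{k=1}^\ell(1-m_k^2)\ge\theta^\ell\kappa^{\ell+1}.\tag{4}$$

*Monotone coupling.* For $P_{G,\theta}$, conditional marginals are increasing in the conditioned values. Sample the nodes outside $A$ in a fixed order, using common uniform variables. This couples all the laws $P(\cdot\mid x_A)$ so that the sample is increasing in $x_A$.

## 7. Analysis of the schedules

### 7.1. Construction of hub lists

We combine the separator procedure of [1, 27] with balls of geometric random radius [22]. Related random deletions are studied in [15]. We may assume $\gamma\le p$.

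**Lemma 2.** *For some $R=O(\gamma\log^2p)$ and $h=\omega_{2R}(G)$, a randomized polynomial-time algorithm returns nonempty lists of size $O(h^2\gamma^2\log^4p)$. They are $\gamma$-hub lists with probability at least $1-1/p$.*

*Proof.* Put $\Lambda=\lfloor\log_2p\rfloor+1$, $\lambda=1/(4\gamma\Lambda)$ and $R=\lceil\lambda^{-1}\log(p/\lambda)\rceil$.

*One call.* Let $H$ be a connected subgraph with $m$ nodes. Start with $W=V(H)$ and an empty family $\mathcal F$. While $|W|>m/2$, do the following.

- (a) Drop from $\mathcal F$ every set with no edge of $H$ to $W$.
- (b) If $H[W]$ has diameter at most $2R$, choose $c\in W$. For each set in $\mathcal F$, take a shortest path in $H[W]$ from $c$ to a neighbor of that set. Remove the union of $\{c\}$ and these paths from $W$, and add it to $\mathcal F$.
- (c) Otherwise, $H[W]$ has two disjoint balls of radius $R$. Let $c$ be the center of the smaller one. Draw $\rho$ with $\Pr(\rho=k)=\lambda(1-\lambda)^k$ for $k\ge0$. Remove from $W$ the ball of radius $\min(\rho,R)$ about $c$ in $H[W]$, and delete the edges between this ball and the rest of $W$.
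- (d) Replace $W$ by a largest component of $H[W]$.

Return $Z=\bigcup\mathcal F$.

The sets in $\mathcal F$ are disjoint, pairwise adjacent and of radius at most $2R$. There are thus at most $h$ of them, each of size at most $2Rh$. So $|Z|\le2Rh^2$.

Throughout the call, every undeleted edge leaving $W$ ends in $\bigcup\mathcal F$. At the start of the last iteration, fewer than $m/2$ nodes lie outside $W$. That iteration splits what remains of $W$ into pieces of size at most $m/2$. Hence, after the deletions, every component of $H-Z$ has at most $m/2$ nodes.

*Deletion probability.* Consider an execution of (c) and an edge inside $W$ whose nearer end is at distance $k$ from $c$. The edge is deleted only if the radius equals $k$. Given the past, this has probability at most

$$\lambda\Pr(\text{the ball contains an end of the edge})+(1-\lambda)^R.$$

Once a ball contains an end, the edge is no longer inside $W$. There are at most $p$ executions. So one call deletes the edge with probability at most $\lambda+p(1-\lambda)^R\le2\lambda$.

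*Recursion.* Call the procedure on each component of $G$, and then recursively on the components that remain after removing $Z$ and the deleted edges. There are at most $\Lambda$ levels, and each node eventually belongs to a returned set. Put on the list of $v$ the sets $Z$ of all calls containing $v$.

A fixed path of length at most $\gamma$ loses an edge with probability at most $2\lambda\Lambda\gamma=1/2$. If it loses none, the first call whose set $Z$ meets the path contains the whole path. The path then has a node on the lists of both its ends.

Take the union of the lists from $\lceil(\gamma+2)\log_2p\rceil$ independent repetitions. There are at most $p^{\gamma+1}$ paths, so the failure probability is at most $1/p$. Each list has size $O(Rh^2\Lambda\gamma\log p)$. ∎

### 7.2. Proof of Theorem 1

A light node stays light as $U$ shrinks, and only light nodes leave $U$. Hence every node that is not light belongs to $U\setminus B$.

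A path of length at most $\gamma$ between two nodes of $B$ contains a node on both their lists. By step 3, this node is not light. It lies in $U\setminus B$ and is therefore revealed before $B$. So the output is a $\gamma$-ranking.

The lists of $U$ have at most $w|U|$ entries, so at least half of $U$ is light. The list of a node shares a light entry with the lists of at most $w(2w-1)$ other nodes of $U$. By maximality, $|B|\ge|U|/(4w^2)$. There are thus $O(w^2\log p)$ rounds, and Lemma 2 gives the stated bound.

For the error, consider a term of (2). Write $S=S_{t-1}$ and $A=\{j\in B_t:j<i\}$, and fix $x_S$. The set $A$ is at distance more than $\gamma$ from $i$ in $G-S$. By (A1), the variable $Z_y=P(X_i=y\mid x_S,X_A)$ ranges over an interval of length at most $K\alpha^\gamma$. Hence

$$\operatorname{Var}Z_y=\mathbb E[Z_y(Z_y-\mathbb EZ_y)]\le K\alpha^\gamma\,\mathbb EZ_y .$$

Relative entropy is at most the $\chi^2$ divergence, so

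$$I(X_i;X_A\mid x_S)\le\sum_y\frac{\operatorname{Var}Z_y}{\mathbb EZ_y}\le|\mathcal X|K\alpha^\gamma.$$

Summing over the $p$ terms proves the theorem. ∎

### 7.3. Proof of Theorem 2

For $i\ne j$, let $\Phi_{ij}$ be the sum of $\theta^{|\pi|}$ over paths from $i$ to $j$. For an integer $r$, let $\bar\Phi_{ij}=\min(\Phi_{ij},\theta^r)$. At most $3(\Delta-1)^r$ other nodes are within distance $r$ of $i$, so

$$\sum_j\bar\Phi_{ij}\le(3+K)(\Delta-1)^r\theta^r .$$

We use Lovász's local improvement argument [23]. Partition $V$ into $T=\lceil2(3+K)(\Delta-1)^r\rceil$ possibly empty classes. Every node has $\bar\Phi$-weight at most $\theta^r/2$ to some class. While some node has weight at least $\theta^r$ to its own class, move it to such a class. The total weight within classes decreases, so the process ends.

At the end, no weight within a class is truncated. Each node therefore has $\Phi$-weight less than $\theta^r$ to its own class. Use the classes as batches.

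By (3), the other values in the batch of $i$ change its conditional probability by at most $\theta^r$. The change in its log odds does not depend on $h_i$, so we may compute it with $h_i=0$. Then every conditional probability $q$ of $X_i$ satisfies $q(1-q)\ge\kappa/4$, and the log odds change by at most $4\theta^r/\kappa$.

Two Bernoulli laws whose log odds differ by $y$ have relative entropy at most $y^2/8$. By convexity, each term of (2) is at most $2\theta^{2r}/\kappa^2$. Take the least $r$ with $2p\theta^{2r}/\kappa^2\le\varepsilon$. Then $T=O((p/\varepsilon)^\beta)$. ∎

## 8. Necessary conditions on random regular graphs

### 8.1. Short paths within batches

An *ear* of a path $\pi$ is a path that joins two nodes of $\pi$ and shares no edge and no other node with it.

**Lemma 3.** *Fix $\Delta\ge3$ and $C_0>0$. Let*

$$L=\lceil C_0\log\log p\rceil,\qquad s=\big\lfloor p\,(\Delta+1)^{-L}\log^{-18}p\big\rfloor,\qquad \log^3p\le T\le\sqrt p .$$

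*There is $C_1=C_1(\Delta,C_0)$ such that almost every $\Delta$-regular graph has the following property. For every set $S$ of size $s$ and every coloring of $S$ with $T$ colors, there are at least $p/\log^{C_1}p$ paths, with all their ends distinct, each of which*

1. *joins two nodes of $S$ of the same color and has no other node in $S$;*
2. *has length at most $\log_{\Delta-1}T+C_1\log\log p$;*
3. *has at most $C_1\log\log p$ nodes within distance $L$ of $S$;*
4. *has no ear of length at most $L$.*

*Proof.* We use the configuration model, in which $\Delta p$ half-edges are paired uniformly. Three standard facts are needed.

- The pairing gives a simple graph with probability bounded away from zero, and this graph is then uniform [31].
- For some $c_0>0$, in almost every regular graph each set $A$ of size at most $p/2$ has at least $c_0|A|$ outgoing edges [7].
- Suppose a function $Y$ of a uniform pairing of $N$ points changes by at most $c$ when two pairs exchange partners. Then $\Pr(|Y-\mathbb EY|\ge t)\le2e^{-t^2/(Nc^2)}$ [31, Theorem 2.19].

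*Exploration.* Fix $S$ and its coloring. Expose the breadth-first layers about $S$. Stop at the first radius $\rho$ at which the explored set $A$ has at least $p/\log^3p$ nodes, before pairing the remaining half-edges of the last layer. Call these half-edges *open*, and let $f$ be their number. We have $|A|\le(\Delta+1)p/\log^3p$, and $\rho>L$ by the choice of $s$.

Call the exploration *successful* if it stops with $\rho\le C_2\log\log p$ and $f\ge c_0p/\log^3p$. In a graph with the expansion above, each layer multiplies the explored size by at least $1+c_0/\Delta$. So for a suitable constant $C_2$, every exploration in such a graph is successful.

Condition on a successful exploration. The remaining $\Delta p(1-O(\log^{-3}p))$ half-edges are paired uniformly. Each open half-edge inherits a root in $S$, and hence a color, from the breadth-first forest. A root owns at most $\Delta^{\rho+1}=\operatorname{polylog}p$ open half-edges.

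Split the open half-edges of each color into groups of size $g=\lfloor f/(2T)\rfloor$. This discards at most $f/2$ of them. Let $r$ be the largest integer with

$$\mu:=g(\Delta-1)^r/p\le\log^{-5}p .$$

For large $p$ we have $1\le r\le\log_{\Delta-1}T$ and $\mu=\Theta(\log^{-5}p)$.

A *link* is a path through exactly $r$ unexplored nodes that joins two open half-edges of one group with different roots. Let $Y$ be the largest number of links with disjoint sets of unexplored nodes.

*Expectation of $Y$.* Any $k=O(\log p)$ prescribed disjoint pairs are present with probability $(1+o(1))(\Delta p)^{-k}$. Thus, for $i=O(\log p)$, the expected number of paths through $i$ unexplored nodes between two given unpaired half-edges is

$$(1+o(1))\frac{(\Delta-1)^i}{\Delta p}.\tag{5}$$

As an upper bound, (5) remains valid after conditioning on a link. For two paths with no common pair, the product of the bounds applies.

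At least $fg/8$ pairs of half-edges are eligible as the ends of a link. So the expected number of links is $\Omega(f\mu)$.

Condition on a link $\pi$, and suppose another link $\pi'$ shares an unexplored node with it. From each end of $\pi'$ that is not an end of $\pi$, follow $\pi'$ until it first reaches one of the at most $\Delta r$ unused half-edges of $\pi$. There are three cases.

- Both ends are new. We obtain two paths with no common pair, starting in one group and passing through fewer than $r$ nodes in total. Their expected number is $O(fg\,r^4(\Delta-1)^r/p^2)$.
- One end is new. It belongs to the group of $\pi$, so the expected number is $O(g\,r^2(\Delta-1)^r/p)$.
- Neither end is new. Then $\pi'$ contains a path between two unused half-edges of $\pi$. The expected number is $O(r^3(\Delta-1)^r/p)$.

The total is $O(r^4\mu)=o(1)$. So in expectation almost all links meet no other link, and $\mathbb EY=\Omega(f\mu)=\Omega(p/\log^8p)$.

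*Uniformity over $S$.* An exchange of partners changes $Y$ by at most $2$. Hence

$$\Pr(Y<\mathbb EY/2)\le2\exp(-\Omega(p/\log^{16}p)).$$

There are at most $(pT)^s\le\exp(2p/\log^{17}p)$ colored sets. By a union bound, almost every graph has $Y=\Omega(p/\log^8p)$ for all of them.

Extend each of these links through the forest to its two roots. The resulting paths have length $r+2\rho+1$. They satisfy 1–3, because unexplored nodes are at distance more than $\rho>L$ from $S$.

*Ears.* In the whole pairing, the expected number of paths of length $\ell=O(\log p)$ is $O(p(\Delta-1)^\ell)$. Given such a path, the count behind (5) bounds its expected number of ears of length at most $L$ by $O(\ell^2(\Delta-1)^L/p)$. So the expected number of paths that satisfy 2 but violate 4 is at most $T\operatorname{polylog}p$. By Markov's inequality, almost every graph has at most $p^{2/3}$ of them.

Discard those paths. Each root is an end of at most $\Delta^{\rho+1}$ of the remaining ones. A greedy choice therefore leaves $p/\operatorname{polylog}p$ paths with distinct ends. ∎

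### 8.2. Proof of Theorem 3

By adding empty rounds, assume $T=\lfloor p^\beta/\log^Cp\rfloor$. Apply Lemma 3 with $C_0=1/\log(1/\alpha)$, so that $\alpha^L\le1/\log p$.

*Covariance along a path.* Let $a=v_0,\dots,v_\ell=b$ be a path from Lemma 3, and let $A\subseteq S\setminus\{a,b\}$. Consider a node $v_k$ at distance more than $L$ from $S$.

In the model defining $m_k$, there is no field at distance less than $L$ from $v_k$. Indeed, such a field would give a path of length at most $L$ from $v_k$ to $A_k$ that avoids the edge $v_{k-1}v_k$. This path cannot end in $A$, so it would contain an ear.

In that model, condition on the nodes at distance exactly $L$ from $v_k$. The conditional mean of $X_{v_k}$ is an odd function of their values. By (3), it is at most $K\alpha^L$ in absolute value. So $|m_k|\le K/\log p$.

For the other $O(\log\log p)$ nodes of the path, use $1-m_k^2\ge\kappa$. Now (4), property 2 and (1) give, for every $x_A$,

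$$\operatorname{Cov}(X_a,X_b\mid x_A)\ge\sigma:=T^{-1/(2\beta)}\log^{-C_3}p,\tag{6}$$

where $C_3$ depends only on $\Delta$ and $\theta$.

*Choice of pairs.* Order the nodes of a run by round, breaking ties by index, and let $S$ be the first $s$ of them. The sets $B_t\cap S$ and $S_t\cap S$ are determined before the draws of round $t$.

Call a pair $\{a,b\}\subseteq B_t\cap S$ *dependent* if (6) holds for all $A\subseteq(S_t\cap S)\setminus\{a,b\}$ and all $x_A$. Before the draws of round $t$, choose a largest family of disjoint dependent pairs by a fixed rule. Color $S$ by round. Then Lemma 3 and (6) show that every run has at least $M=p/\log^{C_1}p$ chosen pairs.

*Accumulation of error.* Expose the variables round by round. Within a round, expose the chosen pairs one pair at a time, and then the other variables.

At a chosen pair, the conditional law under $P$ has covariance at least $\sigma$. Under $Q$ it is a product law. For signs, covariances differ by at most six times the variation distance. So these two laws are at distance at least $\sigma/6$, and their Hellinger affinity is at most $\sqrt{1-\sigma^2/36}\le e^{-\sigma^2/72}$.

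Every other step has affinity at most one. By backward induction on the exposure tree, the overall affinity is at most the largest product of these affinities along a run. Thus

$$1-\nu(P,Q)\le\sum_x\sqrt{P(x)Q(x)}\le e^{-M\sigma^2/72}.$$

Finally, $M\sigma^2\ge(\log p)^{C/\beta-C_1-2C_3}$, which tends to infinity if $C$ is large enough. ∎

## 9. Necessary conditions for randomized policies

We construct a statistic whose conditional expectation can only be lowered by a parallel round. The errors of different seeds then cannot cancel.

Let $P=P_{G,\theta}$ with $\theta\le(5\Delta)^{-5}$. Put $\zeta=1/(2\Delta)$, $\eta=1/(12\Delta)$ and $w_{ij}=\zeta^{d(i,j)}$, so that $\sum_jw_{ij}\le2$. Define

$$F(x)=\sum_{i,j\in V}w_{ij}x_ix_j,\qquad F_A(x_A)=\mathbb E_P[F\mid x_A],\qquad \partial_a\phi=\tfrac12\big(\phi|_{x_a=+}-\phi|_{x_a=-}\big).$$

**Lemma 4.** *For every $a\in A$ we have $|\partial_aF_A|\le3$. For distinct $a,b\in A$ we have $\partial_a\partial_bF_A\ge w_{ab}$.*

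*Proof.* We start with the second claim. Fix the other coordinates of $x_A$, and use the monotone coupling for the four values of $(x_a,x_b)$. Let $E_{ia}$ be the event that changing $x_a$ changes $X_i$ for some value of $x_b$. Define $E_{ib}$ in the same way.

Under a monotone coupling, a disagreement probability equals an influence. So for $i\ne a$, (3) gives $\Pr(E_{ia})\le4(\Delta\theta)^{d(i,a)}$. Since $4\Delta\theta\le(\zeta\eta)^2$, for all $i$ we have

$$\Pr(E_{ia})\le(\zeta\eta)^{2d(i,a)}.\tag{7}$$

Also $\sum_i\eta^{d(i,a)}\le12/11$.

The terms $(i,j)=(a,b)$ and $(b,a)$ contribute $2w_{ab}$ to $\partial_a\partial_bF_A$. For any other term, $|\partial_a\partial_b(X_iX_j)|\le1$, and this difference vanishes outside $(E_{ia}\cup E_{ja})\cap(E_{ib}\cup E_{jb})$. By (7), the Cauchy–Schwarz inequality and symmetry, the other terms contribute in absolute value at most

$$2\sum_{(i,j)\ne(a,b)}w_{ij}(\zeta\eta)^{d(i,a)+d(j,b)}+2\sum_{i,j}w_{ij}(\zeta\eta)^{d(i,a)+d(i,b)}.$$

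By the triangle inequality for $d$, this is at most

$$w_{ab}\Big[2\big((\tfrac{12}{11})^2-1\big)+4\big(\tfrac1{36}+\tfrac1{11}\big)\Big]\le w_{ab}.$$

For the first claim, flipping one spin changes $F$ by at most $4$. By the same coupling, changing $x_a$ flips at most $12/11$ spins in expectation. ∎

**Lemma 5.** *Suppose that in every run of a randomized policy there are at least $M$ pairs $\{a,b\}$ that lie in one batch $B_t$ and are joined in $G-S_{t-1}$ by a path of length at most $\gamma$. Put $\Gamma=M(\theta/(4\Delta))^\gamma$. Then*

$$\nu(P,Q)\ge\max\Big\{\frac{\Gamma}{4p},\ 1-\frac{72p}{\Gamma^2}\Big\}.$$

*Proof.* Condition on the seed and on the history before round $t$. Let $X$ have law $P(X_{B_t}\mid x_{S_{t-1}})$. Let $X'$ be independent of $X$, with the same marginals and independent coordinates. Define

$$\phi(y)=F_{S_t}(x_{S_{t-1}},y)-\sum_{a<b\text{ in }B_t}w_{ab}y_ay_b .$$

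By Lemma 4, each $\partial_a\phi$ is increasing.

We use the standard supermodular comparison [12]. Replace the coordinates of $X$ by those of $X'$, one at a time. Replacing $X_a$ lowers $\mathbb E\phi$ by the covariance of $X_a$ with $\partial_a\phi$, evaluated at the current mixed vector. This covariance is nonnegative by the monotone coupling. Hence $\mathbb E\phi(X)\ge\mathbb E\phi(X')$.

Let $Z_t=F_{S_t}(x_{S_t})$ along the run. Since $Z_{t-1}=\mathbb E\,F_{S_t}(x_{S_{t-1}},X)$, we obtain

$$\delta_t:=Z_{t-1}-\mathbb E[Z_t\mid\text{seed, history}]\ge\sum_{a<b\text{ in }B_t}w_{ab}\operatorname{Cov}(X_a,X_b\mid x_{S_{t-1}}).$$

All terms are nonnegative. Here $\kappa^2\ge1/2$, so by (4) each pair in the hypothesis contributes at least $\zeta^\gamma(\theta/2)^\gamma$. Thus $\sum_t\delta_t\ge\Gamma$ in every run.

We have $Z_0=\mathbb E_PF$ and $Z_T=F(x)$. Therefore

$$F(x)=\mathbb E_PF-\sum_t\delta_t+N,$$

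where $N$ is a sum of martingale differences. Taking expectations gives $\mathbb E_PF-\mathbb E_QF\ge\Gamma$. Since $|F|\le2p$, the first bound follows.

The draws within a round are independent. By the Efron–Stein inequality [8] and Lemma 4, round $t$ has conditional variance at most $9|B_t|$. So $\mathbb EN^2\le9p$. The exact policy that reveals one node per round has all $\delta_t=0$, which gives $\operatorname{Var}_PF\le9p$ as well.

By Chebyshev's inequality, the event $\{F\le\mathbb E_PF-\Gamma/2\}$ has probability at most $36p/\Gamma^2$ under $P$, and at least $1-36p/\Gamma^2$ under $Q$. This is the second bound. ∎

**Proof of Theorem 4.** Assume $T=\lfloor p^{\beta'}/\log^Cp\rfloor$. Apply Lemma 3, with $C_0=1$, to the first $s$ nodes of each run, colored by round. If $B_t$ meets $S$, then $S_{t-1}\subseteq S$, so the paths of color $t$ avoid $S_{t-1}$. Lemma 5 therefore applies with

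$$\Gamma\ge p\,T^{-1/(2\beta')}/\operatorname{polylog}p,$$

where the polylogarithmic factor does not depend on $C$. For large $C$ we have $\Gamma^2/p\to\infty$. ∎

**Proof of Theorem 5.** With fewer than $\chi_\gamma(G)$ rounds, the batches of a run never form a $\gamma$-ranking. So Lemma 5 applies with $M=1$.

For the last claim, take a $(4r+1)$-ranking and $\omega_r(G)$ sets as in Definition 3. In each set, choose a node of earliest round. Suppose two chosen nodes lie in the same batch $B_t$. The union of their two sets contains a path between them of length at most $4r+1$, and this path avoids $S_{t-1}$. This contradicts Definition 2, so the chosen nodes lie in distinct batches. ∎

**Proof of Theorem 6.** Statement 1 implies statement 2 by Fact 1 and Theorem 1. Statement 2 implies statement 3 by Pinsker's inequality [13].

Assume statement 3, and let $G\in\mathcal G$. Let $\Delta$ be the larger of $3$ and the maximum degree, and let $\theta=(5\Delta)^{-5}$. By (3), $P_{G,\theta}$ satisfies (A1) with $K=1$ and $\alpha=\frac12$.

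For $r\ge1$, take $\gamma=4r+1$ and $\varepsilon=(\theta/(4\Delta))^\gamma/(8p)$. Then $\log(p/\varepsilon)=O(r\log p)$. Statement 3 and Theorem 5 give

$$\omega_r(G)\le\chi_{4r+1}(G)=O\big((r\log p)^c\big)$$

for a constant $c$ depending only on $\mathcal G$.

Put $\delta=1/(2c+3)$. Apply Fact 2 with $\ell=\lceil p^\delta\rceil$ and $h=\omega_{\lceil C\ell\log p\rceil}(G)+1$, as in the usual passage from shallow minors to separators [26]. The resulting separator has size

$$O\big(p^{1-\delta}+p^{(2c+1)\delta}\operatorname{polylog}p\big)=O(p^{1-\delta}).$$

This is statement 1. ∎
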